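# A Square-Root Speedup for Hypercontractive Norms and Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $2\mapsto q$ norm of a matrix $V\in\mathbb R^{n\times d}$ is the maximum of $\|Vx\|_q$ over unit vectors $x$. It is closely tied to the search for a new atom in worst-case dictionary learning, and also to small-set expansion and robust estimation. For $q>2$, the known constant-factor approximations take time exponential in $\min(d,n^{2/q})$. In terms of the dimension, this is no better than exhaustive search.

For every even $q$, we give a $(1+\varepsilon)$-approximation in time $\mathrm{poly}(n)\cdot\exp\big(\tilde O(\min(\sqrt d,\,n^{1/q}))\big)$. The algorithm rounds a sum-of-squares relaxation to a mixture of Gaussians. Its analysis rests on a decomposition of tensors that controls all higher cumulants using only the trace of a covariance matrix.

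We apply the result to the threshold correlation and dictionary learning problems of Bhaskara and Tai, who asked whether subexponential techniques could improve their guarantees. With no incoherence or randomness assumptions, and for dictionaries of size polynomial in the sparsity $k$, we reduce their output sparsity from $k^2$ to $k^{1+\eta}$ in time $\mathrm{poly}(n)\cdot\exp(k^{1/2+\eta}\,\mathrm{polylog}\,d)$, for any fixed $\eta>0$.

## 1 Introduction

In dictionary learning we are given signals in $\mathbb R^d$, and we look for a small set of atoms such that each signal is close to a combination of $k$ of them. Most provable algorithms assume that the signals come from a random model. Bhaskara and Tai (2019) showed that this can be avoided if the number of atoms and the sparsity are allowed to grow. Their output has sparsity about $k^2$, so it stops compressing once $k$ reaches $\sqrt d$.

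The loss occurs in one step: finding a direction that is unusually well correlated with many signals. Bhaskara and Tai related this step to hypercontractive matrix norms. They asked whether the subexponential algorithms for these norms lead to better guarantees.

The obstacle is that those algorithms are slow. Barak et al. (2012) solve a gap version of the $2\mapsto q$ norm problem in time $\exp(O(n^{2/q}))$. Jeronimo, Wu and Xu (2026a) recently obtained an approximation scheme with essentially the same exponent. But a sample needs about $d^{q/2}$ points for its $q$th moments to be reliable, and then $n^{2/q}$ is about $d$. As Hopkins and Tiegel (2026) point out, no constant-factor algorithm faster than brute force was known in this regime.

We take the square root of the exponent, in both $n$ and $d$, and carry the improvement over to dictionary learning.

### 1.1 Problem formulations and motivation

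**Hypercontractive norms.** Let $V\in\mathbb R^{n\times d}$ have rows $v_1,\dots,v_n$, and let $q\ge4$ be even. We want a unit vector that nearly attains
$$\|V\|_{2\mapsto q}^q=\max_{\|x\|=1}\sum_i\langle v_i,x\rangle^q .$$
This is the largest $q$th moment of the data in any direction. When $V$ is a projector, it measures whether a subspace contains an analytically sparse vector.

**The threshold correlation problem.** An instance of $\tau$-TC consists of vectors $b_i$ in the unit ball, weights $w_i\ge0$ summing to $1$, and a threshold $\tau\in(0,1]$. The value of a unit vector $x$ is $\sum w_i\langle x,b_i\rangle^2$, summed only over those $i$ with $\langle x,b_i\rangle^2\ge\tau$. An $(\alpha,\beta)$-approximation is a unit vector whose value at threshold $\alpha\tau$ is at least $\beta$ times the optimum at threshold $\tau$.

**Approximate dictionary learning.** The input $X\in\mathbb R^{d\times n}$ has nonzero columns $x_i$. We are promised matrices $A^*\in\mathbb R^{d\times m}$ and $Y^*\in\mathbb R^{m\times n}$ such that

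- (a) the columns of $A^*$ are unit vectors;
- (b) each column $Y_i^*$ is $k$-sparse, and $\|Y_i^*\|^2\le\Lambda\|x_i\|^2$;
- (c) $\|X-A^*Y^*\|_F^2\le\gamma^*\|X\|_F^2$.

The task is to find $A',Y'$ with $\|X-A'Y'\|_F^2\le(\gamma^*+\varepsilon)\|X\|_F^2$, using few atoms and sparse columns. The last two formulations are those of Bhaskara and Tai.

### 1.2 Our results

Throughout, $q\ge4$ is a fixed even integer, and constants in $O(\cdot)$ may depend on $q$. We write $|M|_q$ for the $\ell_q$ norm of the entries of a matrix $M$.

**Theorem 1.** *Let $V\in\mathbb R^{n\times d}$, $\lambda=\|V\|_{2\mapsto q}$ and $\varepsilon\in(0,1)$. Let $\kappa\ge1$ satisfy*
$$|VV^\top|_q\le\kappa\lambda^2. \tag{1}$$
*Given $V,\kappa,\varepsilon$, a randomized algorithm finds, with probability at least $1/2$, a unit vector $u$ with $\|Vu\|_q\ge(1-\varepsilon)\lambda$. Its running time is*
$$\mathrm{poly}(n)\cdot\exp\big(O(\kappa\,\varepsilon^{-4}\log^3d)\big).$$
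*Moreover, the sum-of-squares relaxation of degree $O(\kappa\varepsilon^{-4}\log^2d)$ has value at most $(1+\varepsilon)\lambda^q$.*

*Condition (1) holds for every $V$ with $\kappa=\min(\sqrt d,\,n^{1/q})$.*

For the $2\mapsto4$ norm, the exponent thus falls from $\min(d,\sqrt n)$ to $\min(\sqrt d,n^{1/4})$. The freedom to choose a smaller $\kappa$ gives the next two results, whose exponents depend only polylogarithmically on $d$.

**Theorem 2.** *Given a $\tau$-TC instance and a lower bound $\omega>0$ on its optimum, a randomized algorithm finds an $(\alpha,\beta)$-approximation with*
$$\alpha=(\omega/4)^{2/(q-2)},\qquad \beta=\tau^{q/2-1}/4,$$
*in time $\mathrm{poly}(n)\cdot\exp\big(O(\tau^{-1/2}\omega^{-1/q}\log^3d)\big)$.*

Bhaskara and Tai obtain $(\tau/4,\tau^2/32)$ in polynomial time. When $\omega\ge\tau^{O(1)}$, Theorem 2 reduces the loss in the threshold to an arbitrarily small power of $\tau$.

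**Theorem 3.** *Let $X$ satisfy (a)–(c), and put*
$$k_0=\frac{16k\Lambda}{\varepsilon^2}\Big(\frac mk\Big)^{2/q}.$$
*For every $s\ge k_0$, a randomized algorithm finds $A',Y'$ with $\|X-A'Y'\|_F^2\le(\gamma^*+\varepsilon)\|X\|_F^2$. The matrix $A'$ has at most $s^{q/2}$ columns, and each column of $Y'$ has at most $s$ nonzero entries. The running time is*
$$\mathrm{poly}(n,s)\cdot\exp\big(O((1+k_0/\sqrt s)\log^3d)\big).$$

At $s=k_0$, the dictionary has $m\cdot\mathrm{poly}(k\Lambda/\varepsilon)$ atoms and the exponent is $O(\sqrt{k_0}\log^3 d)$. Suppose that $m\le k^{O(1)}$ and that $\Lambda,\varepsilon$ are constants. Taking $q$ large gives sparsity $k^{1+\eta}$, which still compresses when $k=d^{0.99}$.

**Aside: what remains open.** Our algorithms do not run in polynomial time, and they require even $q$. Under the Exponential Time Hypothesis, a polynomial-time version of Theorem 1 is impossible (Barak et al., 2012). We do not show that the exponent $\sqrt d$ is optimal, and we do not settle the Small-Set Expansion Hypothesis.

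### 1.3 Related work

In polynomial time, Hopkins and Tiegel (2026) approximate the $2\mapsto q$ norm within $d^{1/4-1/(2q)}$. In time $\exp(\tilde O(d^a))$, Bhattiprolu et al. (2017) achieve the ratio $d^{(1-a)(1/2-1/q)}$. At our running time, that ratio is still polynomial in $d$. Additive approximations were given by Barak et al. (2012), Brandão and Harrow (2015), and Anderson, Bakshi and Hopkins (2026).

The closest analogue of Theorem 1 is the $\exp(\tilde O(\sqrt d))$-time algorithm of Barak, Kothari and Steurer (2017) for the best separable state problem. It was simplified by Anderson, Hopkins and Rajaraman (2026), and extended to imperfect completeness by Jeronimo, Wu and Xu (2026b). The error in these results is proportional to the spectral norm of a $d^2\times d^2$ matrix representing the objective. For Gaussian rows, the spectral norm of the fourth-moment matrix exceeds $\|V\|_{2\mapsto4}^4$ by a factor of order $d$. These guarantees therefore do not yield a multiplicative approximation.

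For worst-case dictionary learning, Hazan and Ma (2016) give an improper compression scheme that does not output a dictionary. Dexter et al. (2023) give an approximation scheme for a constant number of atoms.

Our rounding is a polynomial version of the stochastic localization process of Eldan (2013). Conditioning until an entropy stops changing is the idea of global correlation rounding (Barak, Raghavendra and Steurer, 2011). Reweighing along Gaussian directions appears in Barak, Kothari and Steurer (2017). Lemma 5 is the classical tensorization argument for hypercontractive norms (Beckner, 1975).

The main new ingredients are Lemmas 7–9. Lemma 8 was suggested by the weak monotonicity of quantum entropy (Lieb and Ruskai, 1973) and by pendent pairs of symmetric submodular functions (Queyranne, 1998). Its proof uses neither.

## 2 Preliminaries and overview

### 2.1 Notation

We assume $d\ge2$, and logarithms are to base 2. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms. The letter $g$ denotes a standard Gaussian, either scalar or in $\mathbb R^d$. As is customary, we ignore numerical precision when solving semidefinite programs and sampling from explicit univariate densities.

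**Tensors.** A tensor $T$ of order $j$ is an element of $(\mathbb R^d)^{\otimes j}$, and its $j$ index positions are its *legs*. For a set $B$ of legs, the *flattening at $B$* is the matrix with rows indexed by the legs in $B$ and columns indexed by the rest. Its operator norm is written $\|T\|_B$.

Fix $\kappa\ge1$. A *weight* is a matrix $W=\sigma+\kappa^{-2}I$ with $\sigma\succeq0$ and $\operatorname{tr}\sigma\le1$. Define a norm and its dual by
$$\Gamma(T)=\max_{\text{weights }W_1,\dots,W_j}\big\|(W_1^{1/4}\otimes\dots\otimes W_j^{1/4})\,T\big\|_F,\qquad \nu(K)=\max_{\Gamma(T)\le1}\langle T,K\rangle .$$
Both are invariant under permutations of the legs.

**Observation 4.** *We have $\nu(K\otimes K')\le\nu(K)\nu(K')$. For vectors $\nu(v)\le\|v\|$, and for matrices $\nu(M)\le\|M\|_*$.*

*Proof.* The unit ball of $\nu$ is the convex hull of the tensors $(\bigotimes_l W_l^{1/4})F$ with $\|F\|_F\le1$. This family is closed under tensor products. For a unit vector $v$, take $\sigma=vv^\top$, which gives $\|W^{-1/4}v\|\le1$. For a matrix, use its singular value decomposition. ∎

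**Pseudo-expectations.** A pseudo-expectation of even degree $D$ on the sphere is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$ in $x\in\mathbb R^d$. It satisfies $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}p^2\ge0$ and $\tilde{\mathbb E}[(\|x\|^2-1)p]=0$ whenever the degrees permit. The sum-of-squares relaxation maximizes $\tilde{\mathbb E}\|Vx\|_q^q$ over these functionals, in time $\mathrm{poly}(n)\,d^{O(D)}$.

**Two standard facts.**

- *Gaussian series* (Tropp, 2015, Theorem 4.1.1). For $d_1\times d_2$ matrices $M_i$,
$$\mathbb E\Big\|\sum_i g_iM_i\Big\|\le\sqrt{2\ln(d_1+d_2)}\cdot\max\Big(\Big\|\sum_i M_iM_i^\top\Big\|,\Big\|\sum_i M_i^\top M_i\Big\|\Big)^{1/2}.$$
- *Quantum Pinsker inequality.* For positive semidefinite $\rho,\rho'$ of trace one, $\operatorname{tr}\rho'(\ln\rho'-\ln\rho)\ge\frac12\|\rho'-\rho\|_*^2$.

### 2.2 Paper outline

Section 3 proves Theorem 1. It shows that the moments of a pseudo-expectation of degree about $\kappa$ are $\nu$-close to those of an actual random vector. Section 4 proves Theorem 2, and Section 5 proves Theorem 3. A univariate calculation is deferred to Appendix A.

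## 3 Algorithm and analysis

**Algorithm outline.** Think of the pseudo-expectation as the law of a random unit vector $x$. We simulate a noisy observation $Y_s=sx+B_s$, where $B$ is a Brownian motion. We then output a Gaussian with the posterior mean and covariance of $x$. The likelihood of such an observation is an exponential, which we replace by a polynomial $h$.

Given $\delta\in(0,1)$, set
$$L=\lceil\kappa\delta^{-2}\log d\rceil,\qquad N=\lceil\delta^{-2}\log d\rceil,\qquad t=(N+2q)L,\qquad R=4t+q+2 .$$
Let $h(\xi)$ be the multiple of $\sum_{i\le R}\xi^i/i!$ with $\mathbb E\,h(\sqrt t\,g)=1$. For a univariate polynomial $f$ and $0\le s\le t$, write $f_s(\xi)=\mathbb E f(\xi+\sqrt{t-s}\,g)$. Define
$$Z_s(y)=\tilde{\mathbb E}\,h_s(\langle y,x\rangle).$$

> **Algorithm 1:** GaussianRound$(\tilde{\mathbb E},\kappa,\delta)$, where $\tilde{\mathbb E}$ has degree $R+2$
>
> 1. Choose $\iota\in\{0,\dots,N-1\}$ uniformly, and put $s=\iota L$.
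> 2. Sample $y$ from the law with density $Z_s(y)$ relative to $N(0,sI)$.
> 3. Put $\mu=\tilde{\mathbb E}[x\,h_s(\langle y,x\rangle)]/Z_s(y)$ and $S=\tilde{\mathbb E}[xx^\top h_s(\langle y,x\rangle)]/Z_s(y)-\mu\mu^\top$.
> 4. Return $u\sim N(\mu,S)$.

Since $Z_s$ is an explicit polynomial of degree $R$, Step 2 can be carried out one coordinate at a time, in total time $d^{O(R)}$.

**Analysis.** We must show that the posterior cumulants of order at least three are small. They are derivatives of the posterior covariance, whose trace is at most one. Gaussian integration by parts removes one derivative at a time, and each time it contracts one leg of the test tensor with a Gaussian vector.

The difficulty is that contraction can increase $\Gamma$ sharply. For example, at $\kappa=\sqrt d$ we have $\Gamma(I\otimes I)=O(1)$, while $\Gamma(g\otimes I)$ has order $\sqrt d$. We therefore work with another class of test tensors, which is stable under contraction of a suitably chosen leg. This bounds the *averages* of the cumulants (Section 3.1). A martingale identity then bounds the cumulants themselves (Sections 3.2 and 3.3).

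The first lemma explains the choice of $\Gamma$.

**Lemma 5.** *Condition (1) holds with $\kappa=\min(\sqrt d,n^{1/q})$. Whenever (1) holds, the tensor $T_V=\sum_iv_i^{\otimes q}$ satisfies $\Gamma(T_V)\le2^{q/2}\lambda^q$.*

*Proof.* Let $M$ be a $d\times d$ matrix with rows $M_r$. By the definition of $\lambda$ and the triangle inequality in $\ell_{q/2}$,
$$|VMV^\top|_q^q\le\lambda^q\sum_i\|Mv_i\|^q\le\lambda^q\Big(\sum_r\|VM_r\|_q^2\Big)^{q/2}\le\lambda^{2q}\|M\|_F^q. \tag{2}$$
Taking $M=I$ gives (1) with $\kappa=\sqrt d$. The first inequality in (2), together with $\|v_i\|\le\lambda$, gives (1) with $\kappa=n^{1/q}$.

For any weight $W$, we can write $W^{1/2}=M+\kappa^{-1}I$ with $\|M\|_F\le1$. This is because $0\le\sqrt{a+\kappa^{-2}}-\kappa^{-1}\le\sqrt a$ for $a\ge0$. By (1) and (2), $|VW^{1/2}V^\top|_q\le2\lambda^2$. Hölder's inequality now gives
$$\Big\|\Big(\bigotimes_lW_l^{1/4}\Big)T_V\Big\|_F^2=\sum_{i,i'}\prod_{l=1}^q\langle v_i,W_l^{1/2}v_{i'}\rangle\le(2\lambda^2)^q.\qquad∎$$

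The rest of the section proves the following statement, which does not involve $V$.

**Theorem 6.** *For every pseudo-expectation of degree $R+2$ on the sphere, the output of Algorithm 1 satisfies*
$$\nu\big(\mathbb E\,u^{\otimes q}-\tilde{\mathbb E}\,x^{\otimes q}\big)=O(\delta),\qquad \mathbb E(\|u\|^2-1)^2=O(\delta),\qquad \mathbb E\|u\|^q=1+O(\delta).$$

We first deduce the main result.

*Proof of Theorem 1.* Let $\tilde{\mathbb E}$ be optimal for the relaxation of degree $R+2=O(\kappa\delta^{-4}\log^2d)$. Its value $\mathrm{val}$ is at least $\lambda^q$. By Lemma 5 and Theorem 6, $\mathbb E\|Vu\|_q^q\ge\mathrm{val}-O(\delta)\lambda^q$. Hence
$$\mathbb E\big[\lambda^q\|u\|^q-\|Vu\|_q^q\big]\le\lambda^q-\mathrm{val}+O(\delta)\lambda^q .$$
The random variable on the left is nonnegative. So $\mathrm{val}\le(1+O(\delta))\lambda^q$, and by Markov's inequality the variable is $O(\delta)\lambda^q$ with probability at least $3/4$. Also, $\|u\|^2\ge1/2$ with probability $1-O(\delta)$. Take $\delta$ to be a small constant times $\varepsilon$, and return $u/\|u\|$. ∎

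### 3.1 Contraction lemma

Call a tensor $T$ of order $j\ge2$ *tame* if it has a leg $e$ such that $\|T\|_{\{a\}}\le1$ for every leg $a\ne e$. We call $e$ the *free* leg. Define the norm
$$\mathcal N(K)=\max_{T\text{ tame}}\langle T,K\rangle .$$
For matrices, $\mathcal N$ is the nuclear norm.

**Lemma 7.** *If $K$ has order $j\ge2$, then $\nu(K)\le j^3\kappa^{(j-2)/2}\,\mathcal N(K)$.*

*Proof.* Suppose $\mathcal N(K)\le1$. The dual of a maximum of norms is the infimal convolution of their duals. So for each leg $e$ we can write $K=\sum_{a\ne e}K^{e,a}$, where the flattening of $K^{e,a}$ at $\{a\}$ has nuclear norm at most 1. By the singular value decomposition, this flattening equals $(\sigma^{e,a})^{1/2}F^{e,a}$, with $\sigma^{e,a}\succeq0$, $\operatorname{tr}\sigma^{e,a}\le1$ and $\|F^{e,a}\|_F\le1$.

Let $W=j^{-2}\sum_{e,a}\sigma^{e,a}+\kappa^{-2}I$. This is a weight, and $\sigma^{e,a}\preceq j^2W$. Therefore, applying $W^{-1/2}$ to leg $a$ of $K^{e,a}$ gives a tensor of Frobenius norm at most $j$.

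Work in an eigenbasis of $W$, with eigenvalues $\theta_i\ge\kappa^{-2}$. Given an index tuple $J=(i_1,\dots,i_j)$, choose $e$ to maximize $\theta_{i_e}$. For every $a\neq e$ we have $(\theta_{i_a}\theta_{i_e})^{-1/4}\le\theta_{i_a}^{-1/2}$. Hence
$$|K_J|\prod_l\theta_{i_l}^{-1/4}\le\kappa^{(j-2)/2}\sum_{a\ne e}\theta_{i_a}^{-1/2}\,|K^{e,a}_J| .$$
Enlarge the sum to all pairs $(e,a)$ and take the $\ell_2$ norm over $J$. We get $\|(W^{-1/4})^{\otimes j}K\|_F\le j^3\kappa^{(j-2)/2}$, and the left side is at least $\nu(K)$. ∎

The next lemma is the key step. It says that contracting the free leg with a Gaussian gives a sum of tame tensors with small coefficients.

**Lemma 8.** *Let $T$ be tame of order $j\ge3$, and let $T(g)$ be its contraction with $g$ along the free leg. Let $F$ be a function from $\mathbb R^d$ to tensors of order $j-1$, with $\mathcal N(F(y))\le1$ for all $y$. Then $\mathbb E\langle T(g),F(g)\rangle=O_j(\sqrt{\log d})$.*

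*Proof.* Let $e$ be the free leg. For $a\ne e$, let $M_a$ be the flattening of $T$ at $\{a,e\}$. Let $\Pi_a$ project onto its left singular vectors with singular value greater than 1. Then $\Pi_a\preceq M_aM_a^\top$. Put
$$T^a=\Pi_aT,\qquad T^0=T-\sum_{a\ne e}T^a .$$
We claim that for each $a\ne e$:

1. $\|T-T^a\|_{\{a,e\}}\le1$;
2. $\|T^a\|_{\{b\}}\le1$ for all $b\ne e$;
3. $\|T^a\|_{\{b,e\}}\le1$ for all $b\notin\{a,e\}$.

The first claim is immediate from the definition of $\Pi_a$.

For the second claim with $b\ne a$, the projector acts on the column side of the flattening, so it cannot increase the norm. For $b=a$, the row Gram matrix of the flattening is the partial trace
$$\operatorname{tr}_e(\Pi_aM_aM_a^\top\Pi_a)\preceq\operatorname{tr}_e(M_aM_a^\top)\preceq I,$$
where the last step uses $\|T\|_{\{a\}}\le1$.

For the third claim, take an orthonormal basis $\{B_\ell\}$ of the range of $\Pi_a$, and write $T^a=\sum_\ell B_\ell\otimes C_\ell$. View $B_\ell$ as a matrix with row leg $a$ and column leg $e$. View $C_\ell$ as a matrix with row leg $b$ and the remaining legs as columns. Then
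$$\sum_\ell B_\ell B_\ell^\top=\operatorname{tr}_e\Pi_a\preceq\operatorname{tr}_e(M_aM_a^\top)\preceq I,\qquad \sum_\ell C_\ell C_\ell^\top\preceq I,$$
the latter by the second claim. The flattening of $T^a$ at $\{b,e\}$ is
$$\sum_\ell B_\ell^\top\otimes C_\ell=\sum_\ell(I\otimes C_\ell)(B_\ell^\top\otimes I).$$
This is a block row times a block column. Its norm is therefore at most $\|\sum C_\ell C_\ell^\top\|^{1/2}\,\|\sum B_\ell B_\ell^\top\|^{1/2}\le1$, which proves the claim.

By the triangle inequality, $\|T^0\|_{\{b\}}\le j$ and $\|T^0\|_{\{b,e\}}\le j$ for every $b\ne e$.

For any tensor $U$ of order $j$, the flattening of $U(g)$ at $\{b\}$ is a Gaussian series. Its two variance parameters are $\|U\|_{\{b\}}^2$ and $\|U\|_{\{b,e\}}^2$. Hence
$$c_a(g)=\max_{b\notin\{a,e\}}\|T^a(g)\|_{\{b\}}\qquad\text{and}\qquad c_0(g)=\max_{b\ne e}\|T^0(g)\|_{\{b\}}$$
have expectation $O_j(\sqrt{\log d})$. Now $T^a(g)$ is $c_a(g)$ times a tame tensor with free leg $a$, and $T^0(g)$ is $c_0(g)$ times a tame tensor. So $\langle T(g),F(g)\rangle\le c_0(g)+\sum_{a\ne e}c_a(g)$. ∎

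**Lemma 9.** *Let $\psi:\mathbb R^d\to\mathbb R$ be smooth, with derivatives of polynomial growth and $\|\nabla^2\psi(y)\|_*\le1$ for all $y$. Then for all $j\ge3$, $v>0$ and $y\in\mathbb R^d$,*
$$\nu\big(\mathbb E\,\nabla^j\psi(y+\sqrt v\,g)\big)=O_j\Big(\big(\kappa\log d/v\big)^{(j-2)/2}\Big).$$

*Proof.* Put $v'=v/(j-2)$. For $2\le i\le j$, define the symmetric tensor
$$\Phi_i(y)=\mathbb E\,\nabla^i\psi\big(y+\sqrt{(i-2)v'}\,g\big).$$
Gaussian integration by parts gives $\Phi_{i+1}(y)=v'^{-1/2}\,\mathbb E[g\otimes\Phi_i(y+\sqrt{v'}g)]$. Since $\Phi_{i+1}$ is symmetric, the factor $g$ may be placed on any leg. Given a tame $T$, place it on the free leg:
$$\langle T,\Phi_{i+1}(y)\rangle=v'^{-1/2}\,\mathbb E\big\langle T(g),\Phi_i(y+\sqrt{v'}g)\big\rangle .$$
Lemma 8 gives $\sup_y\mathcal N(\Phi_{i+1}(y))\le O_j(\sqrt{\log d/v})\cdot\sup_y\mathcal N(\Phi_i(y))$. Start from $\mathcal N(\Phi_2)\le1$, iterate, and apply Lemma 7. ∎

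### 3.2 The observation process

We need the following properties of $h$, which are proved in Appendix A.

**Lemma 10.** *The polynomial $h$ has a positive minimum on $\mathbb R$. There is a polynomial $r$ of degree $R$ such that, on all of $\mathbb R$,*
$$|h'-h|\le r,\qquad|h''-h|\le r,\qquad r\le108\,h .$$
*Moreover, $\mathbb E\,r(\sqrt t\,g)=O(2^{-t})$ and $\mathbb E\,h^{(q)}(\sqrt t\,g)=1-O(2^{-t})$.*

The pointwise inequalities pass to $h_s$ and $r_s$ by averaging. A nonnegative univariate polynomial is a sum of squares, so $Z_s(y)\ge\min h>0$. In particular, all derivatives of $\ln Z_s$ have polynomial growth.

Let $p$ have degree at most 2, and let $f$ have degree at most $R$. The constraint $\|x\|^2=1$ shows that $G_s(y)=\tilde{\mathbb E}[p(x)f_s(\langle y,x\rangle)]$ has the mean-value property
$$G_s(y)=\mathbb E\,G_{s'}\big(y+\sqrt{s'-s}\,g\big)\qquad(0\le s\le s'\le t). \tag{3}$$
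Its derivatives in $y$ have the same property.

Let $(Y_s)_{0\le s\le t}$ be the process whose law has density $Z_t(Y_t)$ relative to standard Brownian motion in $\mathbb R^d$. This is a probability law, since $Z_0(0)=1$. It has three properties.

- By (3), $Y_s$ has the law used in Step 2 of the algorithm.
- For every polynomial family $G_s$ satisfying (3), the ratio $G_s(Y_s)/Z_s(Y_s)$ is a martingale.
- Given $Y_t$, the path is a Brownian bridge, because the density depends only on $Y_t$.

From now on we index by $i$, meaning time $s=iL$. We write $\mathbb E_i$ for expectation given the path up to that time. Define the *moments* and *cumulants*
$$P_j(i)=\frac{\nabla^jZ_s(Y_s)}{Z_s(Y_s)},\qquad K_j(i)=\nabla^j\ln Z_s(Y_s),$$
and put $\Delta_j(i)=K_j(i+1)-K_j(i)$. Each $P_j$ is a martingale.

Let $\mu(i)$ and $S(i)$ be the quantities in Step 3 at $y=Y_s$. Writing $\bar x=(1,x)$, also define
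$$\rho(i)=\frac{\tilde{\mathbb E}[\bar x\bar x^\top h_s(\langle Y_s,x\rangle)]}{2Z_s(Y_s)},\qquad \zeta(i)=\frac{\tilde{\mathbb E}\,r_s(\langle Y_s,x\rangle)}{Z_s(Y_s)}.$$
The matrices $\rho(i)$ form a martingale, and are positive semidefinite with trace 1. It follows that $S\succeq0$ and $\|\mu\|^2+\operatorname{tr}S=1$. By Lemma 10, $0\le\zeta\le108$ and $\mathbb E\zeta=O(2^{-t})=O(\delta)$.

**Lemma 11.** *At every time and for every value of $Y_s$, we have $\|K_1-\mu\|+\|K_2-S\|_*=O(\zeta)$. In particular, $\|K_1\|$ and $\|K_2\|_*$ are $O(1)$ everywhere.*

*Proof.* Let $p(x)=\langle a,x\rangle$ with $\|a\|=1$, or let $p(x)=x^\top Bx$ with $B$ symmetric and $\|B\|\le1$. In both cases, $1\pm p$ are sums of squares of affine functions, modulo $\|x\|^2-1$. Let $f$ be $h_s'-h_s$ or $h_s''-h_s$. Then $r_s\pm f$ are sums of squares, and
$$(1+p)(r_s-f)+(1-p)(r_s+f)=2(r_s-pf).$$
Hence $\tilde{\mathbb E}[p(x)f(\langle y,x\rangle)]\le\tilde{\mathbb E}\,r_s(\langle y,x\rangle)$.

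Since $\nabla^jZ_s(y)=\tilde{\mathbb E}[x^{\otimes j}h_s^{(j)}(\langle y,x\rangle)]$, maximizing over $a$ and $B$ gives
$$\|P_1-\mu\|\le\zeta,\qquad\|P_2-S-\mu\mu^\top\|_*\le\zeta .$$
The lemma follows from $K_1=P_1$, $K_2=P_2-P_1P_1^\top$ and $\zeta\le108$. ∎

Below, expectations also average over the index $\iota$, which is independent of the path.

**Lemma 12.** *For $0\le l\le q$ and $j\in\{1,2\}$, we have $\mathbb E\|\Delta_j(\iota+l)\|_*=O(\delta)$. (For vectors, $\|\cdot\|_*$ is the Euclidean norm.)*

*Proof.* Let $H(\rho)=-\operatorname{tr}\rho\ln\rho$. By the martingale property and Pinsker's inequality,
$$\mathbb E H(\rho(i))-\mathbb E H(\rho(i+1))=\mathbb E\operatorname{tr}\rho(i+1)\big(\ln\rho(i+1)-\ln\rho(i)\big)\ge\tfrac12\,\mathbb E\|\rho(i+1)-\rho(i)\|_*^2 .$$
The left sides sum to at most $\ln(d+1)$. Therefore
$$\mathbb E\|\rho(\iota+l+1)-\rho(\iota+l)\|_*=O\big(\sqrt{\log d/N}\big)=O(\delta).$$
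The increments of $\mu$ and $S$ are at most a constant times that of $\rho$. Lemma 11 transfers the bound to $K_1$ and $K_2$. ∎

### 3.3 Higher cumulants

For a partition $\pi$ of $[j]$, let $K_\pi$ be the tensor product that places $K_{|B|}$ on the legs of each block $B\in\pi$. Define $\Delta_\pi$ in the same way. The chain rule gives $P_j=\sum_\pi K_\pi$.

**Lemma 13.** *Let $3\le j\le q$.*

1. *For $i\le N+2q-j$, we always have $\nu(K_j(i))=O(1)$.*
2. *For $0\le l\le q-j$, we have $\mathbb E\,\nu(K_j(\iota+l))=O(\delta)$.*

*Proof.* Fix $i\le N+2q-2$, and put $s=iL$ and $s'=s+L$. Given the path up to time $s$ and the endpoint $Y_t$, the vector $Y_{s'}$ is Gaussian with covariance $vI$, where
$$v=L\,\frac{t-s'}{t-s}\ge\frac L2 .$$
By Lemma 11, Lemma 9 applies to a constant multiple of $\ln Z_{s'}$. Since $\kappa\log d/L\le\delta^2$, averaging over $Y_t$ gives
$$\nu\big(\mathbb E_iK_j(i+1)\big)=O(\delta). \tag{4}$$

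Next consider the formal power series
$$\mathcal M_i(\theta)=\sum_{b\ge0}\frac{\langle P_b(i),\theta^{\otimes b}\rangle}{b!}=\exp\Big(\sum_{b\ge1}\frac{\langle K_b(i),\theta^{\otimes b}\rangle}{b!}\Big).$$
Its coefficients are martingales, so $\mathbb E_i[\mathcal M_{i+1}(\theta)/\mathcal M_i(\theta)]=1$. The terms of degree $j$ give $\mathbb E_i\sum_\pi\Delta_\pi(i)=0$. Separating the partition with one block,
$$K_j(i)=\mathbb E_iK_j(i+1)+\sum_{|\pi|\ge2}\mathbb E_i\,\Delta_\pi(i).$$
By (4) and Observation 4,
$$\nu(K_j(i))\le O(\delta)+\sum_{|\pi|\ge2}\mathbb E_i\prod_{B\in\pi}\nu\big(\Delta_{|B|}(i)\big). \tag{5}$$

Every block in (5) has size less than $j$, and involves only the indices $i$ and $i+1$. Part 1 follows by induction on $j$, with Lemma 11 covering blocks of size one and two.

For Part 2, put $i=\iota+l$ and induct on $j$ again. In each product, bound all factors but one by $O(1)$, using Part 1 and Lemma 11. If the remaining block has size one or two, its factor has expectation $O(\delta)$ by Lemma 12. If it has size $b$ with $3\le b<j$, then $l+1\le q-b$, and the induction hypothesis gives the same bound. ∎

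*Proof of Theorem 6.* Given $\iota$ and the path, the $q$th moment of $u$ is a sum over partitions of $[q]$ into singletons and pairs. It has $\mu$ on each singleton and $S$ on each pair. Compare this with $P_q(\iota)=\sum_\pi K_\pi(\iota)$.

A term with a block of size at least three has expected $\nu$-norm $O(\delta)$, by Lemma 13. In the other terms, replacing $K_1,K_2$ by $\mu,S$ costs $O(\zeta)$, by Lemma 11. Hence
$$\nu\big(\mathbb E\,u^{\otimes q}-\mathbb E P_q(\iota)\big)=O(\delta).$$
Since $P_q$ is a martingale and $Y_0=0$,
$$\mathbb E P_q(\iota)=P_q(0)=\mathbb E\,h^{(q)}(\sqrt t\,g)\cdot\tilde{\mathbb E}\,x^{\otimes q}.$$
The scalar factor is $1-O(\delta)$, and it is at least $1/2$ (see Appendix A). Also, $\nu(P_q(0))=O(1)$ by Lemmas 11 and 13. This proves the first assertion.

It remains to control $\|u\|$. Condition as in the proof of (4), and integrate by parts once, using $\|K_1\|=O(1)$. This gives $\|\mathbb E_iK_2(i+1)\|=O(L^{-1/2})=O(\delta)$ in operator norm. Together with Lemmas 11 and 12, it follows that $\mathbb E\|S(\iota)\|=O(\delta)$.

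Given $\mu$ and $S$, the variable $Q=\|u\|^2-1$ has mean zero and variance
$$2\|S\|_F^2+4\mu^\top S\mu\le4\|S\|\le4 .$$
This proves the second assertion. Finally, $Q$ is a quadratic polynomial in Gaussians, so its $L^b$ norms are within a constant factor of its $L^2$ norm for $2\le b\le q/2$. Its conditional $b$th moment is therefore $O(\|S\|)$. Expanding $(1+Q)^{q/2}$ gives the third assertion. ∎

**Remark.** Let $M$ be a matrix on $(\mathbb R^d)^{\otimes q/2}$ with $\|M\|\le1$, and take $\kappa=\sqrt d$. Every weight then has trace at most 2, so Hölder's inequality for Schatten norms gives $\Gamma(M)\le2^{q/4}$. The same algorithm thus maximizes $\langle x^{\otimes q/2},Mx^{\otimes q/2}\rangle$ over real unit vectors to any constant additive error, in time $\exp(\tilde O(\sqrt d))$. This matches the exponent known for best separable state.

## 4 Approximability of the threshold correlation problem

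The algorithm of Bhaskara and Tai tries each input vector as a candidate. When all these candidates are poor, the Gram matrix is small, and this is condition (1).

**Lemma 14.** *Suppose $\sum_i\|v_i\|^q\le1$. For any $\kappa\ge1$, in time $\mathrm{poly}(n)\exp(O(\kappa\log^3d))$ we can find, with probability at least $1/2$, a unit vector $u$ with*
$$\|Vu\|_q\ge\min\big(2^{-1/q}\lambda,\ \kappa\lambda^2\big).$$

*Proof.* Discard zero rows, and let $\hat v_i=v_i/\|v_i\|$. Then
$$|VV^\top|_q^q=\sum_i\|v_i\|^q\,\|V\hat v_i\|_q^q\le\max_i\|V\hat v_i\|_q^q .$$
So either some $\hat v_i$ has $\|V\hat v_i\|_q\ge\kappa\lambda^2$, or (1) holds. Run the algorithm of Theorem 1 with accuracy $1-2^{-1/q}$. Return the best vector among its output and the $\hat v_i$. ∎

*Proof of Theorem 2.* Let $v_i=w_i^{1/q}b_i$, so that $\sum_i\|v_i\|^q\le1$. If the instance has optimum $\mathrm{Opt}\ge\omega$, then $\lambda^q\ge\tau^{q/2-1}\mathrm{Opt}$. Thus $\kappa=\tau^{-1/2}\omega^{-1/q}$ is at least $1/\lambda$. Lemma 14 then returns $u$ with
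$$\sum_iw_i\langle u,b_i\rangle^q\ge\tfrac12\,\tau^{q/2-1}\mathrm{Opt}.$$
The indices with $\langle u,b_i\rangle^2<\alpha\tau$ contribute at most $(\alpha\tau)^{q/2-1}=\tau^{q/2-1}\omega/4$. The other indices therefore contribute at least $\beta\cdot\mathrm{Opt}$. To finish, note that $\langle u,b_i\rangle^2\ge\langle u,b_i\rangle^q$. ∎

## 5 Dictionary learning with nearly linear sparsity

We use the greedy framework of Bhaskara and Tai, with Lemma 14 as the subroutine. Each signal $x_i$ keeps a list of assigned atoms, initially empty. Its residual $z_i$ is the component of $x_i$ orthogonal to their span. Put $w_i=\|x_i\|^2/\|X\|_F^2$ and $b_i=z_i/\|x_i\|$.

> **Algorithm 2:** SparseDict$(X,k_0,s)$
>
> 1. Form $V$ with rows $w_i^{1/q}b_i$. Run Lemma 14 with $\kappa=\max(1,k_0/\sqrt s)$ a total of $O(\log(2+s))$ times, and let $u$ be the best output.
> 2. If $\|Vu\|_q<\sqrt{2/s}$, stop. Represent each $x_i$ by its projection onto the span of its assigned atoms.
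> 3. Otherwise add $u$ to $A'$, and assign it to every $i$ with $\langle b_i,u\rangle^2\ge1/s$. Update the residuals and return to Step 1.

The next lemma is a $q$th-moment form of their increment lemma.

**Lemma 15.** *If $\sum_i\|z_i\|^2>(\gamma^*+\varepsilon)\|X\|_F^2$, then $\|V\|_{2\mapsto q}\ge2/\sqrt{k_0}$.*

*Proof.* Let $\hat x_i=A^*Y_i^*$, and define
$$\phi_i=\frac{\max\big(0,\ \|z_i\|^2-\|x_i-\hat x_i\|^2\big)}{\|x_i\|^2}.$$
By (c) and the hypothesis, $\sum_iw_i\phi_i\ge\varepsilon$. Since $\langle z_i,x_i\rangle=\|z_i\|^2$,
$$\langle z_i,\hat x_i\rangle=\|z_i\|^2-\langle z_i,x_i-\hat x_i\rangle\ge\tfrac12\big(\|z_i\|^2-\|x_i-\hat x_i\|^2\big).$$
By Cauchy–Schwarz and (b), the sum of $\langle b_i,A_j^*\rangle^2$ over the support of $Y_i^*$ is at least $\phi_i^2/(4\Lambda)$. This support has size at most $k$, so the power mean inequality gives
$$\sum_{j=1}^m\langle b_i,A_j^*\rangle^q\ge k\Big(\frac{\phi_i^2}{4k\Lambda}\Big)^{q/2}.$$
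Average with the weights $w_i$ and apply Jensen's inequality. Some column of $A^*$ then satisfies
$$\|VA_j^*\|_q^q\ge\frac km\Big(\frac{\varepsilon^2}{4k\Lambda}\Big)^{q/2}=\Big(\frac4{k_0}\Big)^{q/2}.\qquad∎$$

*Proof of Theorem 3.* Assigning $u$ to $i$ lowers $\|b_i\|^2$ by at least $\langle b_i,u\rangle^2\ge1/s$. So each signal receives at most $s$ atoms.

Whenever an atom is added, $\sum_iw_i\langle b_i,u\rangle^q\ge(2/s)^{q/2}$. The indices that do not receive it contribute at most $s^{-q/2}$. Since $|\langle b_i,u\rangle|\le1$, the quantity $\sum_iw_i\|b_i\|^2$ falls by at least $s^{-q/2}$. It starts at 1, so at most $s^{q/2}$ atoms are added. This also bounds the running time. The repetitions in Step 1 ensure that Lemma 14 succeeds in every round with probability at least $2/3$.

Suppose that it does. While the error exceeds $(\gamma^*+\varepsilon)\|X\|_F^2$, Lemmas 14 and 15 give
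$$\|Vu\|_q\ge\min\Big(\frac{2^{1-1/q}}{\sqrt{k_0}},\ \frac{4\kappa}{k_0}\Big)\ge\sqrt{2/s}.$$
So the algorithm stops only after reaching the required error. ∎

## Appendix A. Proof of Lemma 10

Let $e_i(\xi)=\xi^i/i!$. We first work without normalizing, and take $h=\sum_{i\le R}e_i$ and $r=2e_R+e_{R-2}$. Recall that $R$ is even.

**Derivatives.** We have $h-h'=e_R$ and $h-h''=e_R+e_{R-1}$. Since $e_{R-1}^2\le4e_Re_{R-2}$, we also have $|e_{R-1}|\le e_R+e_{R-2}$. This gives $|h'-h|\le r$ and $|h''-h|\le r$.

**Positivity and the bound on $r$.** For $\xi\ge0$, clearly $h\ge1$ and $r\le2h$. For $\xi=-a<0$, use Taylor's formula with integral remainder and the inequality $e^{-v}\ge1-v$:
$$h(-a)=e^{-a}+a\,e_R(a)\int_0^1(1-v)^Re^{-av}\,dv\ \ge\ e^{-a}+\frac{a}{R+a+1}\,e_R(a).$$
Thus $h$ is a positive univariate polynomial, and so it has a positive minimum.

If $a\ge R/4$, then $h\ge e_R/6$ and $e_{R-2}\le16e_R$, so $r\le108h$. If $a\le R/4$, then
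$$r(-a)\le r(R/4)\le18\,\frac{(R/4)^R}{R!}\le18\,(e/4)^R\le18\,e^{-R/4}\le18\,h(-a).$$

**Gaussian means.** We have $\mathbb E\,e_{2i}(\sqrt t\,g)=(t/2)^i/i!$, and the odd terms have mean zero. Let $U$ be a Poisson variable with mean $t/2$. Then
$$\mathbb E\,h(\sqrt t g)=e^{t/2}\Pr[U\le R/2],\qquad \mathbb E\,h^{(q)}(\sqrt t g)=e^{t/2}\Pr[U\le2t+1],$$
and $\mathbb E\,r(\sqrt t g)\le2e^{t/2}\Pr[U\ge2t]$. By Markov's inequality,
$$\Pr[U\ge2t]\le2^{-2t}\,\mathbb E\,2^U=2^{-2t}e^{t/2}\le2^{-t}.$$
Divide $h$ and $r$ by $\mathbb E\,h(\sqrt t\,g)$. The pointwise inequalities are unchanged. The mean of $r$ becomes $O(2^{-t})$, and the mean of $h^{(q)}$ lies in $[1-2^{-t},1]$. ∎
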